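# Generic Restricted Boltzmann Machines Are Learnable in Polynomial Time at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Ising models of bounded width can be learned in polynomial time at every temperature. A hidden layer changes this, because Restricted Boltzmann Machines (RBMs) can encode sparse parity with noise. We show that for weakly sparse RBMs this obstruction disappears under a small random perturbation. Take any RBM with bounded biases in which the weights at each unit are bounded in $\ell_p$ for some $p<1$, and multiply each weight by an independent random factor close to 1. We learn the visible distribution to within a factor $1\pm\epsilon$ at every point, in time $\mathrm{poly}(n,1/\epsilon)$. The signs, the degrees and the number of hidden units are arbitrary, and we assume no correlation decay, minimum weight or nondegeneracy. Without the perturbation, the same class requires superpolynomial time under the parity assumption. We also obtain polynomial-time structure learning, and polynomial-time prediction in supervised RBMs that need not be ferromagnetic.

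## 1 Introduction

A central discovery about graphical models is that learning them does not require correlation decay. Bounded Ising models can be learned in polynomial time at any temperature [Bre15, VMLC16, KM17], including temperatures at which sampling is intractable [SS12]. One would like a comparable theorem for models with latent variables.

The basic test case is the Restricted Boltzmann Machine. It has visible units $X\in\{\pm1\}^n$, hidden units $H\in\{\pm1\}^{n_2}$, and joint law
$$\Pr(X=x,H=h)\propto\exp\left(\langle x,Wh\rangle+\langle b^{(1)},x\rangle+\langle b^{(2)},h\rangle\right).$$
The learner sees only $X$, whose law is $P_W(x)\propto e^{F(x)}$ with *potential*
$$F(x)=\langle b^{(1)},x\rangle+\sum_j\log\cosh\Big(b^{(2)}_j+\sum_lW_{lj}x_l\Big).$$
The potential has interactions of all orders. The low-order interactions of different hidden units can cancel exactly and leave a noisy parity [BKM19].

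Two main responses to this obstruction are known. One is to forbid cancellation by requiring nonnegative weights [BKM19, Goe20]. The other is due to Goel, Klivans and Koehler [GKK20]. They showed that the conditional mean of a visible unit is a two-layer feedforward network, and learned this network by polynomial regression. For bounded norms their algorithm handles arbitrary signs at any temperature. It takes time $n^{O(\log(1/\eta))}$ to detect dependencies of strength $\eta$, and their lower bounds indicate that little improvement is possible in the worst case.

The hard instances are finely tuned. This raises the question of whether a *typical* RBM with weights of both signs can be learned in polynomial time. We answer it affirmatively for weakly sparse weights, in the smoothed analysis framework of Spielman and Teng [ST04].

It is easy to see that a perturbation destroys exact cancellations, but this does not give an algorithm. Among many hidden units, some will still cancel up to an inverse polynomial remainder. At low temperature, that remainder can be far smaller than the correlations between unrelated visible units. It can also be far smaller than the bias of any regression of constant degree. Our main technical result shows how to use such a regression even when its bias dominates the signal.

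## 2 Learning Smoothed RBMs via Feedforward Residuals

**The model.** We measure complexity by norms of the weights, as in [GKK20].

**Definition 1.** An RBM is *$(p,\lambda)$-bounded* if every bias has magnitude at most $\lambda$, and
$$\sum_j|W_{ij}|^p\le\lambda\ \text{ for all }i,\qquad\sum_i|W_{ij}|^p\le\lambda\ \text{ for all }j.$$

For $p<1$ this is the usual statistical notion of weak sparsity. The constant $\lambda$ may be large, so the class includes spin glasses at low temperature. Degrees are unrestricted, and a Markov blanket may contain every other visible unit.

**Definition 2.** A *$\sigma$-smoothing* of an RBM with weights $\bar W$ has the same biases and has weights $W_{ij}=(1+\xi_{ij})\bar W_{ij}$. Here the $\xi_{ij}\in[-\frac12,\frac12]$ are independent, with densities at most $1/\sigma$.

For example, each weight may be changed by a uniformly random amount of at most one percent. The perturbation preserves the graph and the signs. It is drawn once, and all samples come from $P_W$. The learner knows only $p,\lambda,\sigma$.

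**Distribution learning.** Write $x_T=\prod_{l\in T}x_l$ and $\phi=\sum_T\hat\phi(T)x_T$. Our main result recovers the entire potential.

**Theorem 1.** *Fix $p\in(0,1)$, $\lambda\ge1$ and $\sigma\in(0,1]$. There is an algorithm which, given $\epsilon,\delta\in(0,\frac12)$ and i.i.d. samples from a $\sigma$-smoothing of any $(p,\lambda)$-bounded RBM, runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ and outputs a polynomial $G$. With probability at least $1-\delta$ over the perturbation and the samples,*
$$\sum_{T\ne\emptyset}|\hat G(T)-\hat F(T)|\le\epsilon.$$
*In particular, the distribution $Q\propto e^G$ satisfies $e^{-2\epsilon}\le Q(x)/P_W(x)\le e^{2\epsilon}$ for every $x$.*

The guarantee implies closeness in total variation and in KL divergence. It also gives every network $\mathbb E[X_i\mid X_{\sim i}]$ to uniform accuracy $\epsilon$.

**Structure learning.** For general RBMs, a lower bound on the weights does not make neighbors detectable. For this reason [GKK20] assume a lower bound on conditional mutual information. After smoothing, a lower bound on the weights suffices, as it does for Ising models.

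**Corollary 2.** *In the setting of Theorem 1, suppose every nonzero $\bar W_{ij}$ has magnitude at least a known $\alpha$. Then with probability $1-\delta$, all two-hop neighborhoods can be recovered exactly in time $\mathrm{poly}(n,1/\alpha,1/\delta)$.*

**The perturbation is necessary.** We use the hardness assumption of [GKK20]: distinguishing a $k$-sparse parity with constant noise from the uniform distribution takes time $n^{\Omega(k)}$. The next statement adapts the reduction of [BKM19] to our class.

**Proposition 3.** *Under this assumption, an algorithm that achieves the guarantee of Theorem 1 with $\epsilon=1/n$ on all unperturbed $(p,\lambda)$-bounded RBMs needs time $n^{\Omega(\sqrt{\log n})}$.*

**The algorithm.** It suffices to find a list of polynomial size that contains all large interactions, since regression then determines their coefficients. Every large interaction $S$ has a hidden unit $j$ for which $\prod_{l\in S}|W_{lj}|$ is large. Two inputs $i,l$ of this unit typically have a pair interaction of size about $|W_{ij}W_{lj}|$ or more. We would therefore like to list the sets whose pair interactions with some root $i$ have a large product.

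Estimating pair interactions requires approximate knowledge of the higher-order ones, so we work in rounds, improving the accuracy from $\eta$ to $\eta^2$. The difficulty is that cancellation pushes some pair interactions below the current accuracy. Call the corresponding inputs *faint*. Guessing a faint input costs a factor $n$, and one interaction can have more than a constant number of them.

To find faint inputs, we subtract our current network from $X_i$ and regress the residual on polynomials of constant degree. The *score* $a_l$ of input $l$ is the average derivative of the fitted polynomial in direction $l$. The scores need not approximate the pair interactions. We use only three properties.

1. They can be estimated to accuracy $1/n$.
2. They satisfy $\sum_la_l^2=O(1)$ at every temperature, so few sets have a large product of scores.
3. On the inputs of a hidden unit they are *jointly* anticoncentrated, at arbitrarily small scales.

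The third property comes from the Jacobian of the scores with respect to the weights of that unit. To control it, our current network must not depend on the fine digits of those weights. We arrange this by rounding its coefficients to a shifted grid. The result is that $k$ faint inputs cost a factor $\mathrm{poly}(n)\,\eta^{-O(k)}$ rather than $n^k$. A separate argument shows that $\eta^{-k}$ is polynomially bounded.

## 3 Supervised RBMs

In a supervised RBM [GKK20], a label $Y\in\{\pm1\}$ is attached to the hidden layer:
$$\Pr(x,h,y)\propto\exp\left(\langle x,Wh\rangle+\langle h,w\rangle y+\langle b^{(1)},x\rangle+\langle b^{(2)},h\rangle+b^{(3)}y\right).$$
The optimal predictor is a two-layer network whose output weights may have unbounded $\ell_1$ norm. It was known to be learnable in polynomial time when $W$ is nonnegative with a minimum edge weight [GKK20]. Smoothing replaces both conditions.

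**Corollary 4.** *Let $(W,b^{(1)},b^{(2)})$ be as in Theorem 1, and let $w$ be fixed with $\|w\|_\infty\le\lambda$. The bias $b^{(3)}$ may depend on $W$. Suppose each label has probability at least $\nu$. Then in time $\mathrm{poly}(n,1/\epsilon,1/\delta,1/\nu)$ one can find, with probability $1-\delta$, a predictor whose logistic loss is within $\epsilon$ of the minimum over all functions of $X$.*

## 4 Discussion: Comparison to Prior Work

Treating an RBM of hidden degree $d$ as a general Markov random field gives runtime $n^{O(d)}$ [KM17]. Bresler and Buhai [BB20] improve on this when few hidden units touch each neighborhood. Gaitonde, Moitra and Mossel [GMM24] avoid the parity barrier for Markov random fields by observing Glauber trajectories. Recent work [CGMV26] develops low-degree learning over graphical models under high-temperature conditions. To our knowledge, Theorem 1 is the first polynomial-time guarantee from i.i.d. samples for generic RBMs with arbitrary signs and unbounded degrees at every temperature.

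Smoothing has been used to avoid parities in supervised learning. Kalai, Samorodnitsky and Teng [KST09] perturb a product distribution. Chandrasekaran and Klivans [CK25] perturb the external field of a Markov random field and learn juntas. Kocaoglu et al. [KSDK14] perturb the coefficients of a sparse polynomial under the uniform distribution. In our setting the perturbation changes both the function being learned and the distribution of its inputs. Moreover, a unit with $d$ inputs has only $d$ random parameters for its $2^d$ interactions.

The reduction to feedforward networks, the use of $\ell_1$-constrained regression on monomials, and the Bayes rule reduction behind Corollary 4 all follow [GKK20]. Rounding to a shifted grid is familiar from derandomization and replicable learning [SZ99, ILPS22]. The new ingredient is the joint anticoncentration of regression scores, together with its use in searching for interactions.

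The result has limits. The endpoint $p=1$ and unbounded hidden biases, both allowed in [GKK20], remain open. The exponent of the polynomial depends on $p,\lambda,\sigma$ and is large. We recover the potential rather than the weights, which need not be identifiable. Finally, the output is an unnormalized density. Learning a sampler is cryptographically hard even for bounded-width Ising models [RV26].

## A Outline of the Appendix

**Appendix B** bounds the interactions of an RBM and reduces learning to finding a list of the large ones.

**Appendix C** defines the rounded networks and the scores, and computes the Jacobian of the scores.

**Appendix D** proves the two anticoncentration estimates.

**Appendix E** gives the algorithm and proves Theorem 1.

**Appendix F** proves the corollaries and the lower bound.

*Conventions.* The letters $C,c$ denote positive constants that depend only on $p,\lambda,\sigma$ and may change between occurrences. Subscripted constants are fixed. We assume $n\ge2$.

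Call $W$ *admissible* if $W_{ij}=(1+\xi_{ij})\bar W_{ij}$ with all $|\xi_{ij}|\le\frac12$. Deterministic bounds hold uniformly over admissible $W$. Put
$$v_{ij}=\min(|\bar W_{ij}|,\tfrac12),\qquad v_j(T)=\prod_{l\in T}v_{lj}.$$
Then $v_{ij}/2\le|W_{ij}|\le Cv_{ij}$, and the row and column sums of $(v_{ij}^p)$ are at most $\lambda$.

Let $\partial_l\phi(x)=\frac12(\phi(x^{l\to1})-\phi(x^{l\to-1}))$ and $\partial_T=\prod_{l\in T}\partial_l$. Write $\omega(T)=\|\partial_TF\|_\infty$, so that $|\hat F(T)|\le\omega(T)$. A polynomial $G$ is *$\eta$-close* to $F$ if $|\hat G(T)-\hat F(T)|\le\eta$ for all $T\ne\emptyset$. We use $\mathbb E$ for expectation over $X\sim P_W$ and $\mathbf E_\xi$ for expectation over the perturbation. Finally, $L=\log\cosh$.

## B From a List of Interactions to the Potential

### B.1 Decay of interactions

**Lemma 5.**

*(a) For every fixed $A\ge1$ and every $i$, $\ \sum_{T\ni i}A^{|T|}\omega(T)^p\le C(A)$.*

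*(b) If $|T|\ge2$, then $\omega(T)\le C\max_jv_j(T)^{(1-p)/2}$.*

*(c) For $\gamma\le\frac12$, at most $Cn/\gamma$ pairs $(j,T)$ with $T\ne\emptyset$ have $v_j(T)\ge\gamma$. For each of them, $k=|T|$ satisfies $k\le\log_2(1/\gamma)$ and $k^k\le\gamma^{-C}$.*

*Proof.* Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, Cauchy's estimate gives $|L^{(k+1)}|\le(4/\pi)^kk!$ on $\mathbb R$. For $|T|=k$, applying $\partial_T$ to the $j$th term of $F$ gives $\prod_{l\in T}W_{lj}$ times an average of $L^{(k)}$. Hence
$$\omega(T)\le\lambda\mathbf 1[k=1]+C^kk!\sum_jv_j(T).$$
Expanding powers of the column sums gives
$$\sum_{|T|=k}v_j(T)^p\le\frac{\lambda^k}{k!},\qquad\sum_j\ \sum_{T\ni i,\,|T|=k}v_j(T)^p\le\frac{\lambda^k}{(k-1)!}.\tag{1}$$

By subadditivity of $y\mapsto y^p$, the sets of size $k$ contribute at most $(AC)^k(k!)^p/(k-1)!$ to the sum in (a). This is summable because $p<1$.

For (b), let $M=\max_jv_j(T)$. Using $v_j(T)\le M^{1-p}v_j(T)^p$ and (1), we get $\omega(T)\le C^kM^{1-p}$. Also $M\le(\lambda^k/k!)^{1/p}$, so $C^kM^{(1-p)/2}$ is bounded.

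The count in (c) follows by summing (1) over $i$ and $k$. The size bounds follow from $v_{lj}\le\frac12$ and $k^k\le e^kk!\le(e\lambda)^k/\gamma$. ∎

Let $g_i=\partial_iF$ and $f_i=\tanh g_i=\mathbb E[X_i\mid X_{\sim i}]$. This is the two-layer network of [GKK20]. Lemma 5(a) gives
$$\|g_i\|_\infty\le\sum_U|\hat g_i(U)|\le C,\qquad\sum_l\|\partial_lg_i\|_\infty\le C.$$

### B.2 Derivatives under the RBM distribution

**Lemma 6.** *For every function $\phi$ and every set $T$,*
$$\mathbb E|\partial_T\phi|\le C_0^{|T|}\,\mathbb E|\phi|,\qquad\sum_l(\mathbb E\,\partial_l\phi)^2\le C\,\mathbb E\phi^2.$$

*Proof.* Flipping one coordinate changes $P_W(x)$ by a bounded factor. This gives the first bound.

For the second, let $\alpha_l=x_l/(1+x_lf_l)$. Its denominator is $2P_W(x_l\mid x_{\sim l})$, so $\mathbb E[\alpha_l\phi]=\mathbb E\,\partial_l\phi$. The Gram matrix of the $\alpha_l$ has bounded diagonal. For $m\ne l$,
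$$|\mathbb E[\alpha_m\alpha_l]|=|\mathbb E\,\partial_m\alpha_l|\le C\|\partial_mg_l\|_\infty.$$
Thus the Gram matrix has bounded absolute row sums, and hence bounded operator norm. This is equivalent to the second bound. ∎

We also use the following identity, valid at every $x\in\{\pm1\}^n$:
$$\hat\phi(U)=\sum_{T\supseteq U}(-1)^{|T\setminus U|}\,x_{T\setminus U}\,\partial_T\phi(x).\tag{2}$$
It is the Taylor expansion of the multilinear polynomial $\partial_U\phi$ around $x$, evaluated at $0$.

### B.3 Regression on a list

**Lemma 7.** *There is a constant $C_1$ with the following property. Let $\eta\le\frac12$, and let $\mathcal L$ contain every nonempty $T$ with $\omega(T)\ge\eta^{C_1}$. Given $\mathcal L$, in time $\mathrm{poly}(n,|\mathcal L|,1/\eta,\log(1/\delta))$ we can find a polynomial that is $\eta$-close to $F$ with probability $1-\delta$.*

*Proof.* Put $\gamma=\eta^{C_1}$. By Lemma 5(a) we may discard the sets of size more than $C\log(1/\gamma)$. Fix $i$ and let $\mathcal L_i=\{T\setminus i:i\in T\in\mathcal L\}$. Restricting the Fourier expansion of $g_i$ to $\mathcal L_i$ gives a polynomial with coefficient $\ell_1$ norm at most $C$ and uniform error at most $C\gamma^{1-p}$.

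Logistic regression on $N$ features in $[-1,1]$, constrained to the $\ell_1$ ball of radius $R$, comes within $\tau$ of the best loss in that ball using $O(R^2\log(2N/\delta)/\tau^2)$ samples [SB14, Theorem 26.15]. Apply it to predict $X_i$ from the monomials in $\mathcal L_i$. We obtain $\tilde g$ with $\|\tilde g\|_\infty\le C$ whose loss exceeds that of the optimal predictor $g_i$ by at most $C\gamma^{1-p}$. The logistic loss is strongly convex on bounded intervals, so
$$\mathbb E|\tilde g-g_i|\le\zeta:=C\gamma^{(1-p)/2}.$$

For $U\subseteq T\subseteq[n]\setminus i$, put $y_{U,T}=\mathbb E[X_{T\setminus U}\,\partial_Tg_i]$ and $e_T=2C_0^{|T|}\zeta$. If $T\in\mathcal L_i$, Lemma 6 lets us estimate $y_{U,T}$ within $e_T$, using $\tilde g$ and fresh samples. Move this estimate toward zero by $e_T$, stopping at zero. If $T\notin\mathcal L_i$, use the estimate zero. In both cases the error is at most
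$$\min(|y_{U,T}|,2e_T)\le\omega(T\cup i)^p(2e_T)^{1-p}.$$
By Lemma 5(a), these errors sum over $T$ to at most $C\zeta^{1-p}$, which is at most $\eta$ for large $C_1$. Taking expectations in (2) now gives estimates of every $\hat F(U\cup i)=\hat g_i(U)$ within $\eta$. Only polynomially many of these estimates are nonzero. Repeat for each $i$, dividing the failure probability among the calls. ∎

## C Scores from Feedforward Residuals

From now on $\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant. Put
$$\theta=\eta^{1/3},\qquad\beta=\eta^{(1-p)/4}.$$

### C.1 Rounding the current network

Define the set of offsets and the rounding maps
$$\mathcal O=\{\theta/4+5\eta s:\ s=0,1,\dots,\lfloor\theta/(10\eta)\rfloor\},\qquad R_t(y)=\theta\lfloor(y+t)/\theta\rfloor.$$
We apply $R_t$ to a polynomial coefficient by coefficient. For $t\in\mathcal O$ we have $|R_t(y)-y|\le\theta$, and $R_t(y)=0$ whenever $|y|<\theta/4$.

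**Lemma 8.** *Let $G$ be $2\eta$-close to the potential $F$ of an admissible $W$, and fix $i$.*

*(a) For every $t\in\mathcal O$, the polynomial $h=R_t(\partial_iG)$ satisfies $\|h-g_i\|_\infty\le\beta$ and $\sum_l\|\partial_lh\|_\infty\le C$.*

*(b) For some $t\in\mathcal O$, $R_t(\partial_iG)=R_t(g_i)$.*

*Proof.* If $|\hat g_i(U)|<\theta/8$, both roundings give zero at $U$. Otherwise $|\hat h(U)-\hat g_i(U)|\le2\theta$. So in all cases
$$|\hat h(U)-\hat g_i(U)|\le\min(2\theta,16|\hat g_i(U)|).$$
Lemma 5(a) now gives (a), since $C\theta^{1-p}\le\beta$.

At most $C/\theta$ coefficients satisfy $|\hat g_i(U)|\ge\theta/8$. The two roundings can differ at such a $U$ only if $\hat g_i(U)+t$ is within $2\eta$ of $\theta\mathbb Z$. This happens for at most one $t\in\mathcal O$. Since $|\mathcal O|\ge\eta^{-2/3}/10>C/\theta$, some offset works for all $U$. ∎

### C.2 The scores and their Jacobian

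Fix a visible unit $i$ and a constant degree $K$, chosen in Lemma 9. Let $\Pi$ be the orthogonal projection in $L^2(P_W)$ onto polynomials of degree at most $K$ in $x_{\sim i}$. For a function $h$ of $x_{\sim i}$, define the *scores*
$$a_l(W,h)=\mathbb E\big[\partial_l\,\Pi(f_i-\tanh h)\big],\qquad l\ne i.$$
By Lemma 6, with a constant independent of $K$,
$$\|a(W,h)\|_2\le C\|g_i-h\|_\infty.\tag{3}$$

The scores can be estimated by least squares regression of $X_i-\tanh h(X)$. Indeed, (2) and Lemma 6 give $|\hat\phi(U)|\le(Cn)^K\|\phi\|_{L^2(P_W)}$ for $\phi$ of degree at most $K$. So the Gram matrix of these monomials has least eigenvalue at least $n^{-C}$. Replacing all expectations by empirical averages therefore gives every score within $1/n$, with probability $1-\delta$, from $\mathrm{poly}(n,\log(1/\delta))$ samples.

In the next lemma $h$ is held fixed, while $f_i$, $P_W$ and $\Pi$ all vary with $W$.

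**Lemma 9.** *There is a constant $K$ such that, for every $(i,j)$ with $v_{ij}>0$, there is a set $J_{ij}$ of fewer than $K$ visible units, depending only on $\bar W$, with the following property. For every admissible $W$, every $h$, and every $U$ disjoint from $J_{ij}\cup\{i\}$, there is a number $\kappa$ with $|\kappa|\ge cv_{ij}$ such that*
$$\Big\|\frac{\partial (a_l)_{l\in U}}{\partial W_{mj}}-\kappa\, e_m\Big\|_2\le\frac{|\kappa|}8+C\sqrt{|U|}\,\|g_i-h\|_\infty\qquad(m\in U).$$
*Here $e_m$ is a standard basis vector. Moreover, all second derivatives of each $a_l$ in the variables $(W_{mj})_{m\in U}$ are bounded by $C$.*

*Proof.* A dot denotes differentiation in $W_{mj}$.

*The derivative of the network.* Let $s=b^{(2)}_j+\sum_{l\ne i}W_{lj}x_l$. Then $\dot f_i=u\,x_m$, where
$$u=(1-f_i^2)\,\frac{\tanh(s+W_{ij})-\tanh(s-W_{ij})}2.$$
The function $u$ is the same for every $m$. Since $s$ and $g_i$ are bounded, $u$ has constant sign and $|u|\ge cv_{ij}$. Also
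$$\|\partial_lu\|_\infty\le Cv_{ij}d_l,\qquad d_l:=v_{lj}+\sum_{j'}v_{ij'}v_{lj'},\qquad\sum_ld_l^p\le\lambda+\lambda^2.$$

Let $J_{ij}=\{l\ne i:d_l>\tau_0\}$ for a small constant $\tau_0$, and take an integer $K>(\lambda+\lambda^2)\tau_0^{-p}$. Obtain $u^\circ$ from $u$ by setting all coordinates outside $J_{ij}$ to $1$. Then
$$\|u-u^\circ\|_\infty\le Cv_{ij}\tau_0^{1-p}.$$
Put $\kappa=\mathbb Eu^\circ$, so that $|\kappa|\ge cv_{ij}$. The polynomial $u^\circ x_m$ has degree at most $K$, and
$$\mathbb E\,\partial_l(u^\circ x_m)=\kappa\,\mathbf 1[l=m]\qquad(l,m\in U).$$

*The derivative of the projection.* Let $r=f_i-\tanh h$ and $\pi=\Pi r$. Let $\varphi=\dot P_W/P_W$, so that $|\varphi|\le2$. Differentiating the normal equations $\mathbb E[(r-\pi)X_T]=0$ gives
$$\dot\pi=\Pi\big(ux_m+(r-\pi)\varphi\big)=u^\circ x_m+\Pi\big((u-u^\circ)x_m+(r-\pi)\varphi\big).$$
The last term has $L^2$ norm at most $Cv_{ij}\tau_0^{1-p}+2\|r\|_\infty$.

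Now $\dot a_l=\mathbb E\,\partial_l\dot\pi+\mathbb E[\varphi\,\partial_l\pi]$. Apply the second bound of Lemma 6 to the last term of $\dot\pi$, and the first bound to each $\mathbb E[\varphi\,\partial_l\pi]$. This yields
$$\|(\dot a_l)_{l\in U}-\kappa e_m\|_2\le Cv_{ij}\tau_0^{1-p}+C\sqrt{|U|}\,\|r\|_\infty.$$
These constants do not depend on $K$ or $\tau_0$. We can therefore choose $\tau_0$ so that the first term is at most $|\kappa|/8$. Finally, $\|r\|_\infty\le\|g_i-h\|_\infty$.

*Second derivatives.* Let a prime denote differentiation in $W_{m'j}$. The first two derivatives of $r$ are bounded by $C$, and those of $P_W(x)$ by $CP_W(x)$. Differentiating the normal equations again gives
$$\dot\pi'=\Pi\Big(\dot r'+(\dot r-\dot\pi)\frac{P_W'}{P_W}+(r'-\pi')\frac{\dot P_W}{P_W}+(r-\pi)\frac{\dot P_W'}{P_W}\Big).$$
So $\pi,\dot\pi,\pi',\dot\pi'$ all have bounded $L^2$ norm. The product rule and Lemma 6 give $|\dot a_l'|\le C$. ∎

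## D Joint Anticoncentration

### D.1 A small-ball lemma

Lemma 9 controls each column of the Jacobian. The column errors may be aligned, so the Jacobian may still be singular. The next lemma shows that control of the columns is enough.

**Lemma 10.** *Let $B\subset\mathbb R^k$ be a box with all sides at least $\rho$ and diameter at most 1. Let $\psi:B\to[-1,1]^k$ be continuously differentiable, and put $\mu=(8k)^{-k}$. Suppose a matrix $M$ satisfies $\|Me_m-e_m\|_2\le\frac14$ for all $m$, and $\|D\psi-M\|_{\rm op}\le\mu/2$ on $B$. Then the average of $\prod_l|\psi_l|^{-1/4}$ over $B$ is at most $(32/(\mu\rho))^k$.*

*Proof.* We first show that, for $y$ uniform in $B$ and any $\epsilon_1,\dots,\epsilon_k\in(0,1]$,
$$\Pr\big(|\psi_l(y)|\le\epsilon_l\text{ for all }l\big)\le\Big(\frac4{\mu\rho}\Big)^k\prod_l\epsilon_l^{1/2}.\tag{4}$$
Relabel the coordinates so that $\epsilon_1\le\dots\le\epsilon_k$. Scan the rows of $M$ in order. Keep a row if its distance from the span of the previously kept rows is at least $\frac14$. Let $I$ index the kept rows.

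Suppose $d$ of the first $m$ rows are kept. The leading $m\times m$ block of $M$ is then within Frobenius distance $\sqrt m/4$ of a matrix of rank at most $d$. It is also within $\sqrt m/4$ of the identity. Therefore $\sqrt{m-d}\le\sqrt m/2$, and in particular $d\ge m/2$. Since this holds for every $m$, summation by parts gives
$$\prod_{l\in I}\epsilon_l\le\prod_l\epsilon_l^{1/2}.$$

Let $M_I$ be the matrix of kept rows and $V$ its row space. The product of its singular values is at least $4^{-|I|}$, and each is at most $1+\sqrt k/4\le2k$. So the least one is at least $\mu$. For $y,y'\in B$ with $y-y'\in V$, integrating along the segment gives
$$\|\psi_I(y)-\psi_I(y')\|_2\ge\tfrac\mu2\|y-y'\|_2.$$
On each translate of $V$, the event in (4) therefore has $|I|$-dimensional volume at most $(4/\mu)^{|I|}\prod_{l\in I}\epsilon_l$. The projection of $B$ onto $V^\perp$ has volume at most 1, and $B$ has volume at least $\rho^k$. This proves (4).

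For $|z|\le1$ we have $|z|^{-1/4}\le\sum_{s\ge0}2^{(s+1)/4}\mathbf 1[|z|\le2^{-s}]$. Multiply these bounds over $l$, apply (4), and use $\sum_{s\ge0}2^{(s+1)/4-s/2}<8$. ∎

### D.2 Pair interactions and scores

To reach accuracy $\eta^2$, Lemma 7 needs all sets with $\omega(S)\ge\eta^{2C_1}$. By Lemma 5(b), there is a constant $C_2\ge1$ such that every such set of size at least 2 has $v_j(S)\ge\eta^{C_2}$ for some $j$.

Call $(j,S)$ a *target* if
$$v_j(S)\ge\eta^{C_2}\quad\text{and}\quad|S|\ge k_0:=8C_2/(1-p).$$
Its *root* is a fixed $i\in S$ that maximizes $v_{ij}$. Targets and roots do not depend on the perturbation. By Lemma 5(c) there are at most $n\eta^{-C}$ targets, and each satisfies
$$v_{ij}\ge\eta^{C_2/k_0}=\sqrt\beta,\qquad|S|\le C\log(1/\eta),\qquad(8|S|)^{|S|}\le\eta^{-C}.\tag{5}$$

We measure the pair interaction of $l$ with the root by $z_l=\partial_i\partial_lF(\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. The first estimate controls these interactions down to the scale $\beta$ at which we can observe them.

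**Lemma 11.** *For every target $(j,S)$ with root $i$,*
$$\mathbf E_\xi\prod_{l\in S\setminus i}\min(1,|z_l|+\beta)^{-1/2}\le\eta^{-C}.$$

*Proof.* Condition on all weights except $W_{lj}$ for $l\in S\setminus i$. Put $s=b^{(2)}_j+\sum_{l}W_{lj}\in[-C,C]$. Then $z_l=z_l^0+\Gamma(s,W_{lj})$, where $z_l^0$ is the fixed contribution of the other hidden units and
$$\Gamma(s,y)=\tfrac14\big[L(s)-L(s-2W_{ij})-L(s-2y)+L(s-2W_{ij}-2y)\big].$$
We have $|\partial\Gamma/\partial s|\le1$. The derivative
$$\frac{\partial\Gamma}{\partial y}=\tfrac12\big[\tanh(s-2y)-\tanh(s-2y-2W_{ij})\big]$$
has constant sign, and magnitude at least $cv_{ij}$ on the relevant range.

Fix $s'$ in a $\beta$-net of $[-C,C]$ of size $C/\beta$. The variables $Z_l=z_l^0+\Gamma(s',W_{lj})$ are independent, with densities at most $C/(v_{ij}v_{lj})\le C/v_{lj}^2$. Since $v_{lj}\le\frac12$,
$$\mathbf E_\xi\min(1,|Z_l|)^{-1/2}\le1+C/v_{lj}^2\le v_{lj}^{-C}.$$
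For the net point nearest to $s$, we have $|z_l|+\beta\ge|Z_l|$ for every $l$. Summing over the net bounds the required expectation by $(C/\beta)\,v_j(S)^{-C}\le\eta^{-C}$. ∎

The second estimate has no cutoff at scale $\beta$. It concerns the scores of a rounded network that is locally constant in the weights.

**Lemma 12.** *Let $(j,S)$ be a target with root $i$, and let $U\subseteq S\setminus(J_{ij}\cup\{i\})$ have size $k\ge1$. There is an admissible matrix $W^*$, determined by $W$, whose potential satisfies $\|F^*-F\|_\infty\le\eta$ and such that for every $t\in\mathcal O$,*
$$\mathbf E_\xi\prod_{l\in U}\big|a_l\big(W,R_t(\partial_iF^*)\big)\big|^{-1/4}\le\eta^{-Ck}.$$

*Proof.* Condition on all weights except $y=(W_{lj})_{l\in U}$. At the cost of a factor $\sigma^{-k}$, we may assume these weights are uniform on their admissible ranges. Each range has length at least $\eta^{C_2}$.

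Let $\rho=\eta^{C_3}$ for a large constant $C_3$. Split each range into intervals with lengths in $[\rho,2\rho]$. This divides the range of $y$ into boxes. Obtain $W^*$ by moving $y$ to the center of its box. Then $\|F^*-F\|_\infty\le k\rho\le\eta$.

Fix a box. On it, $h=R_t(\partial_iF^*)$ does not vary, and Lemma 8(a) gives $\|g_i-h\|_\infty\le\beta+\eta\le2\beta$. Apply Lemma 9 at the center. By (5), the resulting $\kappa$ satisfies $|\kappa|\ge c\sqrt\beta$.

Let $\psi(y)=(a_l(W,h)/\kappa)_{l\in U}$, and let $M$ be its Jacobian at the center. We check the hypotheses of Lemma 10, using (5) and the smallness of $\eta_0$.

- By (3), $|\psi_l|\le C\sqrt\beta\le1$.
- By Lemma 9, $\|Me_m-e_m\|_2\le\frac18+C\sqrt{k\beta}\le\frac14$.
- By the bound on second derivatives, $\|D\psi-M\|_{\rm op}\le Ck^2\rho/\sqrt\beta$. Since $\mu\ge\eta^C$ with $C$ independent of $C_3$, this is at most $\mu/2$ for large $C_3$.
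- The diameter of the box is at most $2\rho\sqrt k\le1$.

So the average of $\prod_{l\in U}|a_l|^{-1/4}$ over each box is at most $|\kappa|^{-k/4}(32/(\mu\rho))^k\le\eta^{-Ck}$. ∎

## E Learning Smoothed RBMs

The algorithm uses two further large constants $C_4$ and $C_5$. Every estimate uses fresh samples.

**Algorithm LearnSmoothedRBM.**

1. Set $\eta=\eta_0$. Apply Lemma 7 to the list of all sets of size at most $C\log(1/\eta_0)$, obtaining $G$.
2. While $\eta>(\epsilon/(C_4n))^{1/(1-p)}$:
   - For every $i$ and $t\in\mathcal O$, put $h=R_t(\partial_iG)$. Compute estimates $\tilde a_l$ of $a_l(W,h)$ within $1/n$, and set
$$q_{i,t}(l)=\min\big\{1,\ |\partial_lh(\mathbf 1)|+\tilde a_l^2+1/n\big\}.$$
   - Let $\mathcal L$ consist of all $S$ such that, for some $i\in S$ and $t\in\mathcal O$,
$$\prod_{l\in S\setminus i}q_{i,t}(l)\ge(\delta\eta/n)^{C_5}.$$
   - Replace $G$ by the output of Lemma 7 on $\mathcal L$ with accuracy $\eta^2$. Replace $\eta$ by $\eta^2$.
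3. Delete the coefficients of $G$ of magnitude less than $2\eta$, and return the result.

*Proof of Theorem 1.* We maintain the invariant that $G$ is $\eta$-close to $F$. By Lemma 5(a), Step 1 establishes it in polynomial time. Consider a round in which it holds, and write $\tau=\delta\eta/n$.

*The list is small.* By Lemma 8(a) and (3), $\sum_lq_{i,t}(l)\le C$. Hence
$$\sum_{U\subseteq[n]\setminus i}\ \prod_{l\in U}q_{i,t}(l)=\prod_{l\ne i}(1+q_{i,t}(l))\le C.$$
So each pair $(i,t)$ contributes at most $C\tau^{-C_5}$ sets. Since $q_{i,t}\le1$, the qualifying sets $S\setminus i$ form a family closed under taking subsets. Depth-first search enumerates it in polynomial time.

*A good event for the perturbation.* There are at most $n\eta^{-C}$ choices of a target, a subset $U$ and an offset $t$. Apply Markov's inequality to Lemmas 11 and 12 and take a union bound. With probability at least $1-\delta\eta$, all of these choices satisfy
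$$\prod_{l\in S\setminus i}\min(1,|z_l|+\beta)\ge\tau^C,\tag{6}$$
$$\prod_{l\in U}\big|a_l\big(W,R_t(\partial_iF^*)\big)\big|\ge\tau^C\eta^{C|U|}.\tag{7}$$
Here $F^*$ is the potential that Lemma 12 associates with $(j,S,U)$. This event depends only on $W$, and not on the history of the algorithm. Assume that it holds.

*Every target is listed.* Fix a target $(j,S)$ with root $i$. Call $l\in S\setminus i$ *faint* if $|z_l|\le3\beta$, and let $k_1$ be the number of faint elements. By (6), $(4\beta)^{k_1}\ge\tau^C$. Since $4\beta\le\eta^c$,
$$\eta^{k_1}\ge\tau^C.\tag{8}$$

Let $U$ be the set of faint elements outside $J_{ij}$. If $U$ is nonempty, take the associated $F^*$. The polynomial $G$ is $2\eta$-close to $F^*$, so Lemma 8(b) gives an offset $t$ with
$$h=R_t(\partial_iG)=R_t(\partial_iF^*).$$
For this offset, the algorithm estimates exactly the scores that appear in (7). If $U$ is empty, take any $t$. We now split $S\setminus i$ into three parts.

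- *Elements that are not faint.* Lemma 8(a) gives $|\partial_lh(\mathbf 1)|\ge|z_l|-\beta\ge(|z_l|+\beta)/2$. By (6), the product of $q_{i,t}(l)$ over these elements is at least $2^{-|S|}\tau^C$.
- *Faint elements in $J_{ij}$.* There are fewer than $K$, so their product is at least $n^{-K}$.
- *Elements of $U$.* Here $q_{i,t}(l)\ge a_l^2/2$. By (7) and (8), their product is at least $2^{-|S|}\tau^C$.

Since $2^{-|S|}\ge\eta^{C_2}$, the whole product is at least $\tau^C$. Thus $S\in\mathcal L$ when $C_5$ is large enough.

Sets of size less than $k_0$ are also listed, because $q_{i,t}\ge1/n$. Therefore $\mathcal L$ contains every nonempty $S$ with $\omega(S)\ge\eta^{2C_1}$. Lemma 7 restores the invariant at accuracy $\eta^2$.

*Conclusion.* Allow the sampling steps to fail with probability $\delta\eta_0$ in Step 1 and $\delta\eta$ in each round. The values of $\eta$ sum to at most $2\eta_0$, so the total failure probability is at most $5\eta_0\delta\le\delta$. There are $O(\log\log(n/\epsilon))$ rounds, and $1/\eta\le\mathrm{poly}(n/\epsilon)$ throughout. The runtime is therefore polynomial when no failure occurs, and we halt the algorithm if it exceeds this bound.

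After Step 3, the error in the coefficient of $T$ is at most
$$\min(3\eta,|\hat F(T)|)\le(3\eta)^{1-p}\omega(T)^p.$$
By Lemma 5(a), these errors sum to at most $Cn\eta^{1-p}$, which is at most $\epsilon$ for large $C_4$. Thus $G$ and $F$ differ uniformly by at most $\epsilon$, up to an additive constant. This gives the bound on $Q/P_W$. ∎

## F Consequences and the Lower Bound

### F.1 Proof of Corollary 2

If $i$ and $l$ share no hidden neighbor, then $\partial_i\partial_lF=0$. Suppose they share $j$, and condition on all weights except $W_{lj}$. The contribution of unit $j$ to $\partial_i\partial_lF(\mathbf 1)$ is
$$\tfrac14\sum_{x_i,x_l\in\{\pm1\}}x_ix_l\,L(s_0+W_{ij}x_i+W_{lj}x_l)$$
for a fixed bounded $s_0$. Its derivative in $W_{lj}$ has the sign of $W_{ij}$ and magnitude at least $c\alpha$. So $\partial_i\partial_lF(\mathbf 1)$ has density at most $C/\alpha^2$.

Let $\gamma=c\alpha^2\delta/n^2$. With probability $1-\delta/2$, every two-hop pair has $|\partial_i\partial_lF(\mathbf 1)|\ge\gamma$. Apply Theorem 1 with accuracy $\gamma/3$ and failure probability $\delta/2$, and report the pairs with $|\partial_i\partial_lG(\mathbf 1)|\ge\gamma/2$. ∎

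### F.2 Proof of Corollary 4

Conditioned on $Y=y$, the vector $X$ follows a smoothing of a $(p,2\lambda)$-bounded RBM with hidden biases $b^{(2)}+yw$. Let $F_\pm$ be the two potentials with their constant terms removed, so that $\|F_\pm\|_\infty\le Cn$. Splitting the samples by label and applying Theorem 1 gives $G_\pm$ with $\|G_\pm-F_\pm\|_\infty\le\epsilon/4$.

By Bayes' rule,
$$\mathbb E[Y\mid X]=\tanh\big((F_+(X)-F_-(X))/2+b\big)$$
for a scalar $b$. Both labels have probability at least $\nu$, so $|b|\le Cn+\log(1/\nu)$.

The logistic loss $\log(1+e^{-2vy})$ is 2-Lipschitz in $v$. Hence $(G_+-G_-)/2+b$ has excess loss at most $\epsilon/2$. Choose the scalar by minimizing the empirical loss on fresh samples, over a grid of spacing $\epsilon/8$ in the range above. The grid size and the losses are polynomially bounded. By Hoeffding's inequality, polynomially many samples make the additional loss at most $\epsilon/2$. ∎

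### F.3 Proof of Proposition 3

Let $|S|=k$ be even, and let $a=A^{-k}$ for a large constant $A$. For each $s\in\{\pm1\}^S$ with $\prod_ls_l=1$, create a hidden unit with weights $as$. Set all biases to zero. This RBM is $(p,\lambda)$-bounded, since $2^{k-1}a^p\le1$ and $ka^p\le1$.

Summing over $s$ cancels every Fourier coefficient except those of $\emptyset$ and $S$. Therefore $P_W(x)\propto1+\tanh(\hat F(S))\,x_S$. The coefficient $\hat F(S)$ equals $2^{k-1}a^k$ times an average of $L^{(k)}$ over points of $[-ka,ka]$. The Taylor series of $\tanh$ gives
$$|L^{(k)}(0)|=2(k-1)!\,(2/\pi)^k\sum_{m\ge1\text{ odd}}m^{-k}.$$
Since $|L^{(k+1)}|\le(4/\pi)^kk!$ and $a\le2^{-k}k^{-2}$, that average has magnitude at least $|L^{(k)}(0)|/2$. Thus
$$e^{-Ck^2}\le|\hat F(S)|\le(Cka)^k.$$

Choose $k=\Theta(\sqrt{\log n})$ so that $|\hat F(S)|\ge3/n$. Take examples of a $(k-1)$-sparse parity with constant noise, and regard the label as one more visible unit. Since $|\hat F(S)|=o(1)$, we can produce exactly the distribution above by adding label noise and, if necessary, negating the label. The same operation preserves the uniform distribution, which is the RBM with zero weights and biases.

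A learner with accuracy $1/n$ distinguishes the two cases by testing whether $\sum_{T\ne\emptyset}|\hat G(T)|>1/n$. It therefore needs time $n^{\Omega(k)}=n^{\Omega(\sqrt{\log n})}$. ∎
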